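# Extremely Slow Decision Trees: The Worst-Case Cost of Replacing Splits

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoeffding Anytime Tree (HATT) splits early, replaces a split when a better one emerges, and discards the subtree beneath it. We show that these replacements can compound exponentially. For any fixed confidence parameter and large $T$, we construct a noise-free i.i.d. stream with $O(\log T)$ attributes on which HATT, breaking ties in a fixed order, has expected prequential error $1/2-o(1)$ over $T$ examples. On the same stream, Very Fast Decision Tree with any fixed positive tie threshold makes only $\mathrm{polylog}\,T$ mistakes.

A sharper statistical test cannot remove the effect. Suppose each node decides from its own examples, discards its subtree on replacement, and with high probability keeps its gain after $n$ examples within $\sqrt{d^K(G^*+1/d)/n}$ of the best gain $G^*$. Let the number of attributes $d$ be a sufficiently large power of $\log T$. On noise-free streams with polylogarithmically many distinct examples, the optimal worst-case number of mistakes for such learners is $T^{\min(1,1/K)\pm\varepsilon}$. HATT corresponds to $K\approx1$.

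## 1 Introduction

We determine the worst-case price of the strategy behind Hoeffding Anytime Tree, the algorithm of Manapragada, Webb and Salehi [1]. Its predecessor, Very Fast Decision Tree (VFDT) [2], makes each split permanent. HATT treats each split as provisional. In [1] it is shown to converge to the asymptotic batch tree, and it is more accurate than VFDT on most of the benchmarks tested.

Convergence does not say how much accuracy is lost on the way. One replacement costs one rebuild of a subtree, which seems a small price. But the rebuilt nodes have forgotten their own corrections and must make them again. If each node on a path of length $h$ corrects itself just once, the bottom of the path can be rebuilt $2^h$ times.

In Section 3 we show that a stationary stream can time these corrections so that almost no rebuild is finished. HATT then predicts at chance level for exponentially long, on a concept that VFDT learns with polynomially many mistakes (Theorem 3.3). We then prove a lower bound for every learner that makes local decisions, discards subtrees, and corrects its splits at a prescribed rate (Theorem 3.4). At HATT's rate, such a learner can be forced to make $\Omega(T^\alpha)$ mistakes for any $\alpha<1$, on a concept of size $\mathrm{polylog}\,T$.

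In Section 5 we match the exponent at every rate, using a learner that reconsiders its splits on a sparse schedule. Within this class of learners, the only way to improve the worst-case exponent is to correct splits more slowly.

## 2 Background

An example has a binary label $y$ and $d$ nominal attributes with at most four values each. Its attribute vector is its *row*. A stream is *noise-free* if the row determines the label. Each of the $T$ examples is first classified and then used for training, and $M$ denotes the number of mistakes.

The *age* of a node is the number of examples it has received. At a node, $G(X)$ is the true information gain of attribute $X$ in bits, $G^*=\max_XG(X)$, and $\hat G_n(X)$ is the empirical gain at age $n$. The null split $\emptyset$ has gain zero. The *leader* is the attribute maximizing $\hat G_n$, with ties broken in a fixed order. The asymptotic batch tree $DT_*$ splits greedily on true gains.

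**VFDT and HATT.** Fix $\delta\in(0,1)$, and put $c=\sqrt{\ln(1/\delta)/2}$ and $\epsilon_n=c/\sqrt n$. Constants below may depend on $\delta$ and on the tie threshold $\tau$.

- A VFDT leaf splits on the leader if its gain is positive and either it beats the runner-up by more than $\epsilon_n$, or $\epsilon_n<\tau$.
- A HATT node adopts the leader whenever it beats the current split, possibly $\emptyset$, by more than $\epsilon_n$. Our results also hold if HATT's leaves use the tie threshold as well.

Both algorithms test after every example and predict by majority vote at the leaves.

**Node rules.** A *node rule* is any randomized program of which each node runs an independent copy. It sees the node's depth and the examples the node has received. At age $n$ it holds a split $X_n$, with $X_0=\emptyset$. While $X_n=\emptyset$ it may predict in any way from this information and the current row. Whenever the split changes, all descendants are discarded, and any new children start at age zero.

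A node rule is **$r$-prompt** if, for every distribution and depth, with probability at least $1-T^{-3}$,

$$G^*-G(X_n)\le\sqrt{r\,(G^*+1/d)/n}\qquad\text{for all }1\le n\le T. \tag{1}$$

The scale $\sqrt{G^*/n}$ is that of the estimation error, as the next lemma shows. The term $1/d$ enlarges the class so that it includes tests that ignore variance.

**Lemma 2.1.** *Let $T\ge3$ and $w=C_0\ln^2(dT)$, where $C_0$ is a large absolute constant. With probability at least $1-T^{-3}$, for all attributes $X$ and all $1\le n\le T$,*
$$|\hat G_n(X)-G(X)|\le\sqrt{wG(X)/n}+w/n .$$

*Proof.* Work in nats and let $\Lambda=\ln(dT)$. Let $P$ and $\hat P$ be the true and empirical laws of $(X,y)$, and let $\iota(x,y)=\ln\frac{P(x,y)}{P(x)P(y)}$. Then
$$\hat G_n-G=(\mathbb E_{\hat P}\iota-\mathbb E_P\iota)+\mathrm{KL}(\hat P\|P)-\mathrm{KL}(\hat P_X\|P_X)-\mathrm{KL}(\hat P_y\|P_y).$$
Each marginal divergence is at most the joint one. The method of types [3, Theorem 11.2.1] gives $\Pr[\mathrm{KL}(\hat P\|P)>t]\le(n+1)^8e^{-nt}$. So the divergences are $O(\Lambda/n)$, except with probability $(dT)^{-6}$.

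Note that $|\iota(x,y)|\le\ln(1/P(x,y))$. Cells of mass below $(dT)^{-7}$ contribute $O(1/T)$ to $G$. With probability at least $1-8(dT)^{-6}$, no such cell of any attribute is observed. On the other cells $|\iota|\le7\Lambda$.

Since $t^2\le(2+|t|)(t+e^{-t}-1)$ for real $t$, and $\mathbb E_Pe^{-\iota}\le1$, the second moment of $\iota$ on those cells is at most $(2+7\Lambda)G$. Bernstein's inequality therefore bounds the first term by $O(\Lambda\sqrt{G/n}+\Lambda^2/n)$, except with probability $(dT)^{-6}$. Take a union bound over $X$ and $n$. ∎

HATT's split is always within $\epsilon_n$ of the leader, and gains are at most 1. On the event of Lemma 2.1 it therefore satisfies

$$G^*-G(X_n)\le(c+4\sqrt w)/\sqrt n. \tag{2}$$

So HATT is $r$-prompt with $r=d\cdot\mathrm{polylog}(dT)$. The same holds for any node rule that stays within $\mathrm{polylog}(dT)/\sqrt n$ of the leader.

## 3 The Restart Cascade

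### 3.1 The streams

Our streams place $h$ pairs of nearly equivalent attributes above a lookup table. The parameters are as follows.

- $h$ is large, $h\le T\le e^h$, $d=3h$ and $\mu=h^{-3}$.
- $A\ge h^3$ is an integer bounded by a fixed power of $h$. The integer $k$ is chosen so that $V=2^{k-1}$ satisfies $hA\le V<2hA$. Thus $k<h$.
- $\sigma:\{0,1\}^{k-1}\to\{0,1\}$ is the table.
- $m_j=4\mu(2h+1-j)$ for $1\le j\le h+k$.
- $\kappa$ is either $0$ or $1/(8h)$. For $j\le h$, the numbers $p_j\ne q_j$ are nonnegative and within $\mu$ of $\kappa$.

To generate an example, draw a region $\omega\in\{1,\dots,h+k,\infty\}$ and independent fair bits $e_0,\dots,e_k$. Region $j\le h$ has mass $m_j+p_j+q_j$, and region $h+i$ has mass $m_{h+i}$. The remaining mass goes to $\omega=\infty$, the *bulk*. On the bulk,
$$y=\sigma(e_1,\dots,e_{k-1})\oplus e_k\oplus e_0 .$$
Elsewhere $y$ is an independent fair bit.

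For $j\le h$, attributes $a_j$ and $b_j$ both equal $*$ outside region $j$. Inside it, the example has one of three types, chosen independently of the bits:

| Type | Mass | $a_j$ | $b_j$ |
|---|---|---|---|
| both | $m_j$ | $y$ | $y$ |
| $a_j$-only | $p_j$ | $y$ | ? |
| $b_j$-only | $q_j$ | ? | $y$ |

For $0\le i\le k$, attribute $z_i$ equals $e_i$, except that $z_i=2+y$ when $i\ge1$ and $\omega=h+i$. Constant attributes bring the total to $d$. In the tie-breaking order, $a_j$ precedes $b_j$.

The *spine* of a tree starts at the root, which has level 1. If the level-$j$ node splits on $a_j$ or $b_j$, its $*$-child is the level-$(j+1)$ node. Whichever attributes its ancestors chose, the level-$j$ node receives exactly the examples with $\omega\ge j$. In particular, bulk examples pass through the whole spine.

**Lemma 3.1.**

1. *The stream is noise-free and has $O(h^2A)$ rows. Its bulk has mass $1-2h\kappa-O(1/h)\ge1/2$.*
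2. *At level $j\le h$, both $a_j$ and $b_j$ beat every other split by at least $2\mu$. Their gains differ by at least $|p_j-q_j|$, and $G^*+1/d\le1/h$.*
3. *$DT_*$ has pure leaves and a unique best attribute at every internal node.*

*Proof.* Part 1 follows from the definitions and $m_j\le8h^{-2}$.

For part 2, let $Z_j=\Pr[\omega\ge j]\in[1/2,1]$. At level $j$, each value of each attribute either determines $y$ or leaves it fair. So the gain is the probability that $y$ is determined. For $l\ge j$ and $i\ge1$,
$$G(a_l)=\frac{m_l+p_l}{Z_j},\qquad G(b_l)=\frac{m_l+q_l}{Z_j},\qquad G(z_i)=\frac{m_{h+i}}{Z_j},$$
and all other gains vanish. The claims follow from $m_l-m_{l+1}=4\mu$ and $G^*\le2(8h^{-2}+\kappa+\mu)$.

Hence $DT_*$ takes the better attribute of each pair in turn. The children $0$ and $1$ are pure. In a nonempty child "?", the partner attribute has gain 1 and all others have gain 0. The same gain calculation then selects $z_1,\dots,z_k$ in order, since $e_0$ and $e_k$ are both still free when each choice is made. Finally $z_0$ determines the label. ∎

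We use the following observation throughout. Fix the distribution and condition on everything before a node's creation. Until it is discarded, the node and its descendants behave like a fresh copy run on i.i.d. examples. So if a fresh copy has some property with probability at most $\pi$, the expected number of nodes with that property is at most $\pi$ times the expected number created. At most $T$ spine nodes are used at each level. When the distribution is random, we apply this to each distribution and then average.

Let $\mathcal W$ be the event that every window of $n\ge24\ln T$ consecutive examples contains more than $n/4$ bulk examples. By Hoeffding's inequality and a union bound over windows, $\Pr[\mathcal W]\ge1-1/T$.

Call a step *young* if some spine node has age below $A$ when the example is classified. Let $Y$ be the number of young steps.

**Lemma 3.2.** *For uniformly random $\sigma$ and any node rule,*
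$$\mathbb E M\ge\Pr[\omega=\infty]\,(1/2-1/h)\,(\mathbb EY-2).$$

*Proof.* Run a fresh level-$j$ subtree on $n<A$ examples. Condition on those examples and on its coins, which fixes its classifier. Its error on the bulk has the form $V^{-1}\sum_xf_x(\sigma(x))$, where $f_x\ge0$ and $f_x(0)+f_x(1)=1$.

At least $V-A$ entries of $\sigma$ remain independent fair bits, so this error has mean at least $1/2-1/(2h)$. By Hoeffding's inequality, it is below $1/2-1/h$ with probability at most $e^{-V/(2h^2)}\le T^{-4}$. Summing over levels, nodes and ages, this happens anywhere in the run with probability at most $2/T$.

On the bulk, the whole tree agrees with the subtree of each spine node. So, apart from at most two steps in expectation, the tree has bulk error at least $1/2-1/h$ at every young step. Both the classifier and the youth of a step are determined before its example is drawn. Summing the conditional probabilities of a mistake gives the bound. ∎

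### 3.2 HATT stays at chance level

**Theorem 3.3.** *Fix $\delta\in(0,1)$. For every large $T$ there is a noise-free i.i.d. stream with at most $3\log_2T$ attributes and $\mathrm{polylog}\,T$ rows such that:*

1. *$DT_*$ has zero error and a unique best attribute at every internal node;*
2. *HATT, with fixed-order tie-breaking, has $\mathbb EM\ge(1/2-O(1/\log T))\,T$;*
3. *VFDT, with any fixed $\tau>0$, always has $M\le\mathrm{polylog}\,T$.*

*Proof.* Let $h$ be the largest integer with $h^{42}2^h\le T$. Put $n_0=h^9$ and $A=9h^{42}$, and define
$$L_1=T,\qquad L_{j+1}=(1+1/h)L_j/2 .$$
Then $h^{42}\le L_{h+1}<A$. Take $\kappa=0$ and all $p_j=0$. Choose $q_1,q_2,\dots$ in turn so that an example reaching level $j$ is $b_j$-only with probability
$$\pi_j=q_j/Z_j=c\sqrt{2/L_j}=O(h^{-21}).$$
Lemma 3.1 gives part 1. Theorem 5.1 below gives part 3, with $M=O(h^{45})$. For part 2, by Lemma 3.2 it suffices to show that $\mathbb EY\ge(1-O(1/h))T$ for every $\sigma$.

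*Each node acts as a timer.* Consider a level-$j$ node, $j\le h$. Here $w=O(h^2)$. By (2) and Lemma 3.1, except with probability $T^{-3}$ the node holds $a_j$ or $b_j$ at all ages $n\ge n_0$.

Let $U_0$ and $U_1$ count the $b_j$-only examples of each label among its first $n$ examples, and let $U=U_0+U_1$. The two attributes have the same $*$-cell, and their cells $0$ and $1$ are pure. With $H$ the binary entropy, we get
$$D_n:=n\big(\hat G_n(b_j)-\hat G_n(a_j)\big)=U\,H(U_0/U),\qquad 2\min(U_0,U_1)\le D_n\le U,$$
where $D_n=0$ if $U=0$. Thus $a_j$ never replaces $b_j$. After age $n_0$, $b_j$ replaces $a_j$ exactly when $D_n>c\sqrt n$.

For $n_0\le n\le(1-1/h)L_j/2$, we have $\mathbb EU\le(1-\frac1{2h})c\sqrt n$. For $n=\lfloor L_{j+1}\rfloor$, we have $\mathbb EU_0=\mathbb EU_1\ge(1+\frac1{4h})c\sqrt n/2$. By Chernoff bounds, $D_n\le c\sqrt n$ in the first case and $D_n>c\sqrt n$ in the second. Each statement fails with probability $e^{-\Omega(\sqrt n/h^2)}\le e^{-\Omega(h^{5/2})}$.

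Call a change of split *late* if it occurs at an age above $n_0$. With probability $1-O(1/T)$, the event $\mathcal W$ holds and every spine node at a level $j\le h$ has these properties:

- It holds $a_j$ or $b_j$ from age $n_0$ on.
- It makes at most one late change, at an age in $\big((1-1/h)L_j/2,\;L_{j+1}\big]$.
- If it holds $a_j$ at age $n_0$, it makes that change provided it lives long enough.

Call this event $\mathcal E$.

*The spine can only grow old through luck.* Call a level-$j$ node *lucky* if one of its first $n_0$ examples is $b_j$-only. This has probability at most $n_0\pi_j$. At an unlucky node, $a_j$ and $b_j$ agree up to age $n_0$, so $b_j$ is never the leader in that period. On $\mathcal E$, such a node holds $a_j$ at age $n_0$.

While an unlucky node has age below $L_j$, its spine child has age below $L_{j+1}$. Before the late change, this holds because the node itself has age below $L_{j+1}$. Afterwards, the new child has age below $L_j-(1-1/h)L_j/2=L_{j+1}$.

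Now take a step that is not young. On $\mathcal E$ the spine reaches level $h+1$. The root has age below $L_1$, and the last node has age above $L_{h+1}$. So at some level $j$ the node has age below $L_j$ while its child has age at least $L_{j+1}$. That node is lucky. Hence, on $\mathcal E$,

$$\#\{\text{bulk steps that are not young}\}\le\sum_{j\le h}2L_j\cdot\#\{\text{lucky level-}j\text{ nodes}\}. \tag{3}$$

*Few nodes are created.* On $\mathcal E$ there are at most $4T/L_i$ late changes at level $i$, since each is made by a different node with at least $L_i/4$ examples. The late changes at levels below $j$ therefore cut the run into $O(T/L_j)$ intervals.

Within one interval, the root stops changing after $n_0$ bulk examples, the level-2 node after $n_0$ more, and so on to level $j-1$. By $\mathcal W$, all these changes occur in the first $4hn_0$ steps of the interval. So $O(hn_0T/L_j)$ level-$j$ nodes are created on $\mathcal E$. The same bound holds in expectation, because $\mathcal E$ fails with probability $O(1/T)$.

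By (3), the expected number of bulk steps that are not young is at most
$$O(1)+\sum_{j\le h}2L_j\cdot n_0\pi_j\cdot O(hn_0T/L_j)=O(T/h).$$
The expected number of steps outside the bulk is also $O(T/h)$. ∎

### 3.3 Every prompt rule cascades

The preceding proof used the exact time at which HATT replaces a split. A general rule may randomize that time, or restart a child repeatedly until the child guesses well. To handle this, we group the levels into blocks that are too large to guess and use a concave potential that needs no precise timing.

**Theorem 3.4.** *For each $\alpha\in(0,1)$ there is $C_\alpha$ such that the following holds. Let $r\ge1$, $T\ge3$, $d=3h$ and*
$$C_\alpha\,r^\alpha\ln^3T\le h\le T .$$
*For every $r$-prompt node rule, there is a noise-free i.i.d. stream with $d$ attributes and $O(rh^9)$ rows on which $\mathbb EM\ge T^\alpha/20$. Its batch tree has zero error and a unique best attribute at every internal node.*

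*Proof.* Take $\kappa=1/(8h)$, $B=\lceil rh^7\rceil$ and $A=4B$. Since $r\le h^{1/\alpha}$, these are admissible when $C_\alpha$ is large. Set
$$g=\lceil20\ln T\rceil,\qquad J=\lfloor h/g\rfloor,\qquad\gamma=(1-2^{\alpha-1})(4096\,gr)^{-\alpha}.$$
For $i\le J$, *block* $i$ consists of levels $(i-1)g+1,\dots,ig$. For $i\le J+1$, an *$i$-head* is a spine node at level $(i-1)g+1$. Put $\ell_{J+1}=B$, and for $i\le J$ define
$$\ell_i^\alpha=(1+\gamma)\ell_{i+1}^\alpha,\qquad u_i=\Big\lfloor\frac{\ell_{i+1}}{2g}\Big\rfloor,\qquad s_i=\Big\lfloor\frac{u_i}{512r}\Big\rfloor,\qquad\Delta_i=\sqrt{\frac r{hu_i}} .$$
For large $C_\alpha$ we have $\Delta_i\le\mu$ and $s_i\ge\ell_{i+1}/(4096gr)\ge6\ln T$. The hypothesis on $h$ also gives $\gamma J/2\ge\ln T$, so $\ell_1\ge T$.

Choose $\sigma$ and independent signs $\xi_j\in\{\pm1\}$ uniformly. For level $j$ in block $i$, let
$$p_j=\kappa+\xi_j\Delta_i,\qquad q_j=\kappa-\xi_j\Delta_i .$$
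For the remaining levels, use $\mu$ in place of $\Delta_i$. A spine node is *correct* if it holds the better attribute of its pair. A block is *correct* if all its $g$ nodes are present and correct.

*Old nodes are correct.* With probability at least $1-1/T$, (1) holds at every spine node of level at most $h$. By Lemma 3.1, the loss in gain at age $n$ is then at most $\sqrt{r/(hn)}$. This gives:

> **(a)** A node at level $j\le h$ holds $a_j$ or $b_j$ from age $B$ on. A node in block $i$ is correct from age $u_i$ on.

*New blocks are not correct.* Run a fresh $i$-head on $n\le4s_i\le u_i/(128r)$ examples. Fix $\sigma$ and the signs outside block $i$. Let $P_\xi$ be the law of an example at the head when the signs in the block are $\xi$. Let $P_0$ be the law with those signs replaced by zero. Then
$$\chi^2(P_\xi\|P_0)\le4g\Delta_i^2/\kappa=32gr/u_i,\qquad\text{so}\qquad1+\chi^2(P_\xi^n\|P_0^n)\le e^{g/4}.$$

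Let $S_\xi$ be the event that the block holds the attributes that are correct for $\xi$. These $2^g$ events are disjoint and are determined by the examples and coins. Two applications of Cauchy–Schwarz give
$$2^{-g}\sum_\xi P_\xi^n(S_\xi)\le2^{-g}e^{g/8}\sum_\xi\sqrt{P_0^n(S_\xi)}\le2^{-g/2}e^{g/8}\le T^{-4}.$$
Summing over blocks, heads and ages, with probability at least $1-1/T$ we have:

> **(b)** Block $i$ is never correct while its head has age at most $4s_i$.

*Counting young steps.* Assume (a), (b) and $\mathcal W$. The rest of the argument is deterministic. The *life* of a spine node is the interval of bulk steps whose examples it receives. A bulk step is *blind* if it is among the first $B$ steps in the life of some spine node. By $\mathcal W$, blind steps are young.

We claim that the life of an $i$-head, if it has length $x$, contains at least $\min(x,\ell_i)^\alpha$ blind steps. For $i=J+1$ it contains at least $\min(x,B)$, so the claim holds.

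Suppose the claim holds for $i+1$. Write $\ell=\ell_{i+1}$ and $F(t)=\min(t,\ell)^\alpha$. The function $F$ is nondecreasing and subadditive. Cut the life of an $i$-head into *pieces*: the lives of $(i+1)$-heads, and single leftover steps. At a leftover step, the spine ends inside block $i$. By (a), its last node has age below $B$, so the step is blind. Thus every piece of length $t$ contains at least $F(t)$ blind steps. If $x\le\ell$, subadditivity proves the claim.

Let $x>\ell$, and number the steps of the head's life from 1. At step $s_i$ the head has age below $4s_i$, by $\mathcal W$. So the block is not correct, by (b).

By (a), the head is correct and unchanging from step $u_i+1$ on. Its child is then correct and unchanging from step $2u_i+1$ on, and so forth. At step $gu_i+1\le x$ the block is correct. The $(i+1)$-head present at that step cannot have been present at step $s_i$, because one of its ancestors' splits has changed.

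So some piece ends at a step $t$ with $s_i\le t\le gu_i\le\ell/2$. Put $z=t/\ell$. Applying subadditivity on each side of this cut, the number of blind steps is at least
$$F(t)+F(x-t)\ge\ell^\alpha\big(z^\alpha+(1-z)^\alpha\big)\ge\ell^\alpha(1+z^\alpha-z)\ge(1+\gamma)\ell^\alpha=\ell_i^\alpha .$$
The last inequality uses $z\le2^{\alpha-1}z^\alpha$ and $z\ge1/(4096gr)$. This proves the claim.

The root's life has length at least $T/4$. Hence $Y\ge(T/4)^\alpha$ with probability at least $1-3/T$. Lemma 3.2 gives $\mathbb EM\ge T^\alpha/20$ on average over $\sigma$ and $\xi$, and therefore for some choice of them. ∎

When $r=d\cdot\mathrm{polylog}(dT)$, the hypothesis is met by some $h=\mathrm{polylog}\,T$ for every fixed $\alpha<1$. This covers HATT with random tie-breaking, with any leaf predictor trained on the leaf's own examples, and with any smaller replacement threshold.

## 4 Related Work

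Discarding subtrees has long been known to be risky. Utgoff [4] observed that ID4 [5] can discard subtrees repeatedly when no attribute is clearly best, and so fail to learn. The convergence result of [1], restated in [6], excludes endless replacement for HATT on i.i.d. streams without ties. Theorem 3.3 shows that HATT can nevertheless remain at chance level for a time exponential in the number of attributes.

The closest recent work is by Heyden et al. [7]. They document sudden losses of accuracy caused by subtree removal in the implementation of HATT, and propose PLASTIC, which restructures the subtree instead. Our results give a worst-case justification for such a change. We know of no published lower bound of this kind for HATT, nor of a tradeoff between mistakes and the rate of correction.

Another line of work improves the split test, using McDiarmid's inequality [8], anytime-valid inference [9] or Rademacher complexity [10]. These papers concern when a leaf should split. Theorem 3.4 concerns the cost of later corrections and applies to any test that yields a prompt node rule. It does not apply to learners that restructure [4, 7], keep alternate subtrees [11], store the data [12], or coordinate nodes through a shared clock.

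Some ingredients are familiar. The doubling of restarts at each level is the counting pattern of finite-injury priority arguments [13]. The schedules in Section 5 are those used in doubling tricks [14]. Lemma 2.1 uses standard tools, and related gain-sensitive estimates appear in [15].

## 5 Performance

We now give matching upper bounds. Fix $\tau>0$ and let $n_\tau=c^2/\tau^2$. For a set $\mathcal A$ of ages, let VFDT($\mathcal A$) be VFDT with one addition. When an internal node reaches an age in $\mathcal A$, it switches to the leader if the leader's empirical gain is strictly larger than that of its split. This is a node rule, and $\mathcal A=\emptyset$ gives VFDT.

**Theorem 5.1.** *Suppose $\mathcal A$ has $L$ elements below $T$. On every noise-free sequence of $T$ examples with $N$ distinct rows, VFDT($\mathcal A$) has*
$$M\le N(n_\tau+3)(d+1)^{L+1}.$$
*If $\mathcal A=\{\lambda,\lambda^2,\dots\}$ for an integer $\lambda\ge2$, it is $r$-prompt with $r=\max(16\lambda w,n_\tau)$.*

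*Proof.* We first show that a node makes at most $n_\tau+3$ mistakes as a leaf. Consider its first mistake after its first $\lfloor n_\tau\rfloor+1$ examples. Its sample now contains both labels, so some attribute $X$ is nonconstant on it. If the leaf does not split, all gains are zero, and $X$ is empirically independent of $y$.

Let the next example have value $x$ and label $y$. Take a previously observed value $x'\ne x$ and the label $y'\ne y$. By independence, the count $n_{x'y'}$ is positive. The new example therefore makes $n_{xy}n_{x'y'}-n_{xy'}n_{x'y}$ positive. So $X$ acquires positive gain and the leaf splits. It never becomes a leaf again.

Next we count nodes. Let $A_1<\dots<A_L$ be the ages in $\mathcal A$ below $T$, and let $A_{L+1}=T$. Give the root rank $L+1$. If a node has rank $i$, children that it discards at an age $A_{i'}$ with $i'<i$ get rank $i'$, and its other children get rank $i$. By induction, a node of rank $i$ receives at most $A_i$ examples.

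Fix a row, and consider only the nodes whose cell contains it and that receive some example. Each has at most one such child of each rank. Depth is at most $d$, since every installed split has positive gain. These nodes thus correspond injectively to nonincreasing sequences of length at most $d$ over $L+1$ ranks. There are at most $(d+1)^{L+1}$ such sequences. Summing over rows proves the mistake bound.

For promptness, (1) is immediate when $n\le n_\tau$, because $G^*\le1\le r/n$. For larger $n$, the split $X_n$ maximized the empirical gain at some age $n'\in(n/\lambda,n]$. For a leaf, take $n'=n$. For an internal node, take the most recent age at which it split or reconsidered its split.

By Lemma 2.1, the loss in gain is at most $2\sqrt{wG^*/n'}+2w/n'$. It is also at most $G^*$. Hence it is at most $4\sqrt{wG^*/n'}\le\sqrt{16\lambda wG^*/n}$. ∎

**Corollary 5.2.** *Fix $K,\varepsilon>0$. Let $C$ be a sufficiently large constant, $d=3\lceil\ln^CT\rceil$ and $r=d^K$. Let $M^*$ be the infimum, over $r$-prompt node rules, of the worst-case value of $\mathbb EM$ on noise-free i.i.d. streams with $d$ attributes and at most $d^{K+10}$ rows. For all large $T$,*
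$$T^{\min(1,1/K)-\varepsilon}\le M^*\le T^{\min(1,1/K)+\varepsilon}.$$

*Proof.* Choose a positive $\alpha<\min(1,1/K)$ within $\varepsilon/2$ of that value. Theorem 3.4 applies once $C(1-K\alpha)>3$, and gives the lower bound.

For the upper bound, apply Theorem 5.1 with $\lambda=\lfloor r/(16w)\rfloor$. It gives $M\le\mathrm{polylog}(T)\cdot T^{\ln(d+1)/\ln\lambda}$. The exponent tends to $C/(CK-2)$, which is within $\varepsilon/2$ of $1/K$ for large $C$. Also $M\le T$. ∎

Convergence alone is much cheaper than promptness. With $\mathcal A=\{2^{2^i}:i\ge0\}$, Theorem 5.1 gives $M\le N(d+1)^{O(\log\log T)}$. This is $T^{o(1)}$ on the streams of Theorem 3.3 and Corollary 5.2.

That learner still converges almost surely to $DT_*$ whenever $DT_*$ has unique best attributes and pure leaves. By the strong law, the root's leader is eventually its best attribute, which is adopted at a later revision and kept. The argument then repeats at the children, and pure nodes never split.

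## 6 Conclusions

The replacements that make HATT converge can also keep it at chance level for exponentially long, with no noise and no drift. For learners that decide locally and discard subtrees, the rate of correction determines the optimal worst-case exponent of the number of mistakes. At HATT's rate that exponent is 1.

These are asymptotic worst-case results with unoptimized polynomial factors, and they do not contradict the benchmarks in [1]. The comparison with VFDT uses a positive tie threshold, and we claim no advantage for Hoeffding Tree with $\tau=0$. To obtain a better worst-case exponent than HATT, a learner must correct its splits more slowly, share information between nodes, or retain something from the subtrees it replaces.
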